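\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\F}{Fr\'echet }
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Elementary Proof of Oracle Convergence for\\
Additive Optimal Transport Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive optimal transport regression (ADOPT) describes a response in a geodesic
metric space $(\M,d)$ by a composition of transports, one for each coordinate of a
Euclidean predictor. Song and M\"uller showed that, when errors are small, each
transport is estimated consistently if the others are known. Their proof draws on
the asymptotic theory of local \F regression and on weak convergence of stochastic
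processes. We give a short, self-contained proof that needs neither. The main tool is
a consequence of the triangle inequality that bounds the error of a weighted \F mean
by a weighted sum of distances, even when some weights are negative. The analysis of
the smoother then reduces to scalar kernel averages, and one of the six original
regularity conditions is no longer needed.
\end{abstract}

\section{INTRODUCTION}

We consider additive regression of a random object $Y$ in a geodesic space $(\M,d)$ on
a predictor $\bX\in\real^p$. Typical responses are probability distributions and
positive definite matrices. Since elements of $\M$ cannot be added, the ADOPT model of
\citet{song2026} lets each predictor act through a transport map and composes these
maps. A component is fitted by smoothing partial residuals with local \F regression
\citep{petersen2019} and then centering the result. The main theorem of
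\citet{song2026} asserts oracle convergence: this estimator is consistent when the
other components are known.

The original proof passes through two intermediate local \F means. It takes their
convergence from the bias and stochastic analyses of \citet{petersen2019}, and the
convergence of a sample \F mean from \citet{dubey2019}. Three further lemmas connect
these objects to the estimator, using a bound on commutators of transports and errors,
asymptotic equicontinuity, and an argmin theorem \citep{vaart2023}.

We compare the smoother directly with its target. Under the small error condition of
the theorem, the residuals that receive appreciable weight cluster around a single
point. In any metric space, the triangle inequality forces their weighted \F mean to
lie near that point as well. The rest of the proof uses only the inequalities of Markov
and Chebyshev, dominated convergence, the Arzel\`a--Ascoli theorem and the scalar law
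of large numbers. It also covers three matters that the original argument passes over:
local linear weights can be negative, the error distribution changes with $n$, and
centering evaluates the smoother at its own design points.

We use the same estimator and bandwidth conditions as the original proof, and no
hypothesis beyond those it uses. Three of these hypotheses are implicit there, and we
state them explicitly.

\textbf{Outline of the paper}: Section 2 discusses earlier work and Section 3 fixes
notation. Section 4 describes the model and states the theorem, and Section 5 comments
on its scope. The assumptions and all proofs are in Supplement Section A.

\section{RELATED WORK}

Convergence of local \F regression is usually derived from M-estimation theory, under
conditions that separate the minimizer of a population criterion from its competitors
\citep{petersen2019,chen2022,im2026}. \citet{choi2026} follow this route for additive
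\F regression, which differs from ADOPT in both model and estimator. The geodesic
transports underlying ADOPT are due to \citet{zhu2025}. We know of no proof of its
oracle convergence other than that of \citet{song2026}, from which we keep the opening
Lipschitz bound and the idea of comparing criteria in the centering step.

Metric inequalities offer another route. In Hadamard spaces the \F mean is a contraction
for the $1$-Wasserstein distance \citep{sturm2003}. Closest in spirit to our argument,
\citet{schotz2026} uses such inequalities to analyze local constant \F regression
without entropy or density smoothness conditions. These results concern nonnegative
weights and require curvature bounds. For weights of both signs, bounds that confine a
Riemannian center of mass to a ball around the data are familiar in numerical analysis
\citep{sander2016,huning2019}. Our Lemma 1 is a bound of this kind, and we claim no
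priority for it. Controlling a smoother through the absolute values of its weights goes
back to \citet{stone1977}. Our contribution is to show that these elementary ideas
suffice for ADOPT.

\section{PRELIMINARIES}

\subsection{\F mean and \F regression}

As in \citet{song2026}, the space $(\M,d)$ is separable and uniquely geodesic, with
finite diameter $D$. The \F mean of a random object $Y$ is
$\E_\oplus Y=\argmin_{\omega\in\M}\E d^2(Y,\omega)$. Given pairs
$(X_i,R_i)\in\real\times\M$, $i=1,\ldots,n$, a kernel $K$ and a bandwidth $h$, local \F
regression at $t$ minimizes $\sum_i w_i(t)d^2(R_i,\omega)$ over $\omega\in\M$, where
\begin{align}
 w_i(t)=\frac{K(U_i)}{nh}\,\frac{S_2-S_1U_i}{S_0S_2-S_1^2},\qquad
 U_i=\frac{X_i-t}{h},\qquad
 S_k=\frac1{nh}\sum_{i=1}^nK(U_i)U_i^k. \label{eq:w}
\end{align}
If $S_0S_2=S_1^2$ we put $w_i(t)=1/n$. In either case $\sum_iw_i(t)=1$. Minimizers that
define an estimator are understood to exist and to be chosen measurably. They need not
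be unique.

\subsection{Geodesic optimal transport}

Let $\gamma_{a,b}:[0,1]\to\M$ be the geodesic from $a$ to $b$. Transports are defined
through the ubiquity assumption of \citet{zhu2025}.

\medskip
\noindent\textbf{Assumption 1} There is a map $\Gamma:\M^3\to\M$ with
$\Gamma(a,\gamma_{a,b}(r),c)=\gamma_{c,\Gamma(a,b,c)}(r)$ for all $a\ne b$, all $c$
and all $r\in[0,1]$.

\medskip
\noindent\textbf{Definition 1 (Geodesic optimal transport)} \textit{The transport from
$a$ to $b$ is $T_{a,b}=\Gamma(a,b,\cdot)$, and its inverse transport is
$T_{a,b}^{-1}=T_{b,a}$.}

\medskip
\noindent\textbf{Example 1} In Euclidean space, and for positive definite matrices in
log-Cholesky coordinates, $T_{a,b}(c)=c+b-a$. For distributions on a compact interval
with continuous, strictly increasing distribution functions, represented by their
quantile functions, $T_{a,b}(c)=b\circ a^{-1}\circ c$.

\section{ADDITIVE OPTIMAL TRANSPORT REGRESSION}

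\subsection{Population Model}

Let $\bX=(X_1,\ldots,X_p)$, where $X_j$ takes values in a compact interval $\X_j$. A
function $g_j:\X_j\to\M$ determines the $j$th component
$T_j(x_j)=T_{\E_\oplus g_j(X_j),\,g_j(x_j)}$. The ADOPT model is
\[
 Y=\varepsilon(m_\oplus(\bX)),\qquad
 m_\oplus(\bx)=[T_p(x_p)\circ\cdots\circ T_1(x_1)](\mu_\oplus),\qquad
 \mu_\oplus=\E_\oplus Y.
\]
Here $\varepsilon:\M\to\M$ is a random map, independent of $\bX$, with
$\E_\oplus\varepsilon(v)=v$ for all $v$ \citep{chen2022}. To remove all components but
the $j$th, define
\[
 \Phi_j(\bx;a,y,v)=\big[T_{j+1}^{-1}(x_{j+1})\circ\cdots\circ T_p^{-1}(x_p)\circ
 T_{a,y}\circ T_1^{-1}(x_1)\circ\cdots\circ T_{j-1}^{-1}(x_{j-1})\big](v).
\]
The $j$th partial transport residual is the map
$P_{\oplus j}=\Phi_j(\bX;\mu_\oplus,Y,\cdot)$.

\subsection{Estimation}

We observe $n$ independent copies $(\bX_i,Y_i)$ of $(\bX,Y)$, with partial residuals
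$P_{\oplus i,j}$. The law of the error $\varepsilon=\varepsilon_n$ depends on $n$,
while $\mu_\oplus$, the components and the law of $\bX$ do not. If the components other
than $T_j$ are known, transport backfitting consists of one smoothing step and one
centering step. In the form given by \citet[Section A.2]{song2026}, the estimator at
$\nu\in\M$ is
\begin{align}
\begin{split}
 \hat g(t)&=\argmin_{\omega\in\M}\sum_{i=1}^nw_i(t)\,d^2(P_{\oplus i,j}(\nu),\omega),\\
 \bar g&=\argmin_{\omega\in\M}\frac1n\sum_{i=1}^nd^2(\hat g(X_{i,j}),\omega),\qquad
 \hat T_j(t)(\nu)=T_{\bar g,\,\hat g(t)}(\nu),
\end{split}\label{eq:est}
\end{align}
with the weights \eqref{eq:w} computed from $X_{1,j},\ldots,X_{n,j}$. The following is
their oracle convergence theorem.

\medskip
\noindent\textbf{Theorem 1} \textit{Suppose that Assumption 1 and the conditions of
Supplement Section A.1 hold, and let $h\to0$ and $nh\to\infty$. Then, for each
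$x_j\in\X_j$ and $\nu\in\M$,}
\[
 d\big(T_j(x_j)(\nu),\hat T_j(x_j)(\nu)\big)=o_P(1).
\]

Algorithm 1 of \citet{song2026}, as printed, smooths
$\Phi_j(\bX_i;\hat\mu_\oplus,Y_i,\hat\mu_\oplus)$ in place of $P_{\oplus i,j}(\nu)$,
where $\hat\mu_\oplus$ is the sample \F mean of the $Y_i$. Denote the resulting
estimator by $\tilde T_j$. The original proof identifies $\tilde T_j$ with
\eqref{eq:est} and analyzes only the latter. The two agree when transports are
translations, but may differ in general. Our argument also determines the limit of
$\tilde T_j$.

\medskip
\noindent\textbf{Corollary 1} \textit{In the setting of Theorem 1, suppose that
$d(\hat\mu_\oplus,\mu_\oplus)=o_P(1)$, which is automatic if $\M$ is a Hadamard space.
Then
\[
 \sup_{\nu\in\M}d\big(T_{\mu_\oplus,\,T_j(x_j)(\mu_\oplus)}(\nu),\,
 \tilde T_j(x_j)(\nu)\big)=o_P(1).
\]
Thus $\tilde T_j(x_j)$ is consistent for $T_j(x_j)$ if and only if
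$T_{\mu_\oplus,\,T_j(x_j)(\mu_\oplus)}=T_j(x_j)$, an identity satisfied by the
transports in Example 1.}

\section{DISCUSSION}

With small errors, the smoothing step of ADOPT is controlled by one deterministic
inequality, and a separation condition is needed only for centering. The argument is
also quantitative. If $t\mapsto T_j(t)(\nu)$ is Lipschitz, the bounds \eqref{eq:key}
and \eqref{eq:W} below give $d(\hat g(x_j),T_j(x_j)(\nu))=O_P(h+\delta_n)$, where
$\delta_n$ is the error level.

The small error condition is a hypothesis of the original theorem and is essential to
our proof. \citet{song2026} remark that it can be dropped when transports commute. That
remark is not part of Theorem 1, and we do not address it. Convergence of backfitting
with all components unknown also lies outside the theorem.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
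\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Technical Details}

\subsection{Assumptions}

We keep the numbering of \citet{song2026} and state only the parts of their conditions
that we use. Their condition (A3), on existence, uniqueness and separation of three
auxiliary minimizers, is not needed.
\begin{enumerate}
\item[\textit{(A1)}] $K$ is a symmetric probability density with
$\int u^2K(u)\,du<\infty$.

\item[\textit{(A2)}] For each $n$ and $\nu$, put $Z(t)=\varepsilon_n(T_j(t)(\nu))$. The
predictor $X_j$ has a density $f_j$, and its conditional densities $f_{\mid z}$ given
$Z(X_j)=z$ are twice continuously differentiable with
$\sup_{t,z}|f_{\mid z}''(t)|<\infty$. For every open $O\subset\M$, the function
$t\mapsto P(Z(t)\in O)$ is continuous on $\X_j$.

\item[\textit{(A4)}] (Small errors) There are $\delta_n\to0$ with
$\E d(\varepsilon_n(v),v)\le\delta_n$ for all $v\in\M$.

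\item[\textit{(A5)}] For some $C\ge1$ and all arguments,
$d(\Gamma(a,b,c),\Gamma(a',b',c'))\le C\{d(a,a')+d(b,b')+d(c,c')\}$.

\item[\textit{(A6)}] For each $\nu$, the function
$G(\omega)=\E d^2(T_j(X_j)(\nu),\omega)$ satisfies
$\inf_{d(\omega,\nu)>\eta}G(\omega)>G(\nu)$ for all $\eta>0$.
\end{enumerate}
No uniformity in $n$ is required in (A2). The original proof also relies on the
following three conditions, without listing them.
\begin{enumerate}
\item[\textit{(B1)}] $T_{a,b}(a)=b$ for all $a,b\in\M$.

\item[\textit{(B2)}] The partial residual of an error-free response is the $j$th
component: for each $\nu$, almost surely
$\Phi_j(\bX;\mu_\oplus,m_\oplus(\bX),\nu)=T_j(X_j)(\nu)$.

\item[\textit{(B3)}] $f_j(x_j)>0$ at the evaluation point $x_j$.
\end{enumerate}
\citet{song2026} invoke (B1) in their Section A.2 as a property of transports. In their
Section A.3.1 they write $T_{\mu_\oplus,Y}$ as
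$\varepsilon\circ T_p\circ\cdots\circ T_1$ and cancel $T_k^{-1}$ against $T_k$.
Condition (B2) is the error-free case of that computation, and follows from it by (A4)
and (A5) as $n\to\infty$. Condition (B3) is a standing assumption for the results that
they quote from \citet[Section 4]{petersen2019}.

The transports in Example 1 satisfy (B1) and (B2) by direct cancellation. In general
these identities cannot simply be omitted. On $\M=[-1,1]$, the map
$\Gamma(a,b,c)=c+(b-a)(1-c^2)/4$ satisfies Assumption 1 and (A5). Take $p=1$, a uniform
predictor on $[-1,1]$, $g_1(t)=t$ and $\mu_\oplus=\nu=0$. Then (A6) holds and
$T_1(t)(0)=t/4$. But the residuals are $Y_i/4$, so with small errors $\hat T_1(t)(0)$
tends to $t/64$. Nor can (B3) be omitted, since the data do not determine $T_j$ on an
interval where $f_j$ vanishes.

\subsection{Proof of Theorem 1}

Fix $j$ and $\nu$. From now on write $x$, $\X$, $f$, $X_i$ for $x_j$, $\X_j$, $f_j$,
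$X_{i,j}$, and put $m(t)=T_j(t)(\nu)$ and $R_i=P_{\oplus i,j}(\nu)$. By (B1) and (A5),
\begin{align}
 d\big(m(x),\hat T_j(x)(\nu)\big)
 =d\big(\Gamma(\nu,m(x),\nu),\Gamma(\bar g,\hat g(x),\nu)\big)
 \le C\{d(\hat g(x),m(x))+d(\bar g,\nu)\}. \label{eq:split}
\end{align}
We show that both terms on the right are $o_P(1)$.

\medskip
\noindent\textit{Smoothing.} By (A5), $\Phi_j$ is $C^p$-Lipschitz in each of its last
three arguments. Hence (B2) and (A4) give
\begin{align}
 d(R_i,m(X_i))\le e_i:=C^pd(Y_i,m_\oplus(\bX_i)),\qquad
 \E[e_i\mid X_i]\le C^p\delta_n. \label{eq:res}
\end{align}

\noindent\textbf{Lemma 1} \textit{Let $z_1,\ldots,z_n$ be points of a metric space and
$w_1,\ldots,w_n$ real numbers with sum one. If $\hat\omega$ minimizes
$\sum_iw_id^2(z_i,\cdot)$, then for every point $z$,}
\[
 d(\hat\omega,z)\le2\sum_{i=1}^n|w_i|\,d(z_i,z).
\]

Taking $z_i=R_i$ and $z=m(t)$, we obtain from \eqref{eq:res}
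\begin{align}
 d(\hat g(t),m(t))\le2V(t),\qquad
 V(t):=\sum_{i=1}^n|w_i(t)|\,\{e_i+d(m(X_i),m(t))\}. \label{eq:key}
\end{align}

\noindent\textbf{Lemma 2} \textit{The curve $m$ is continuous, $V(x)=o_P(1)$, and
$V(X_1)=o_P(1)$.}

\medskip
In particular, $d(\hat g(x),m(x))=o_P(1)$.

\medskip
\noindent\textit{Centering.} Put $G_n(\omega)=n^{-1}\sum_id^2(m(X_i),\omega)$ and
$A_n=n^{-1}\sum_i\min\{D,2V(X_i)\}$. Each $d^2(\cdot,\omega)$ is $2D$-Lipschitz, so by
\eqref{eq:key} the criterion minimized by $\bar g$ is everywhere within $2DA_n$ of
$G_n$. Comparing its values at $\bar g$ and $\nu$ yields
\[
 G(\bar g)-G(\nu)\le4DA_n+2\sup_{\omega\in\M}|G_n(\omega)-G(\omega)|.
\]
By symmetry and Lemma 2, $\E A_n=\E\min\{D,2V(X_1)\}\to0$. The functions
$t\mapsto d^2(m(t),\omega)$, $\omega\in\M$, are uniformly bounded and equicontinuous on
the compact set $\X$. By the Arzel\`a--Ascoli theorem, for each $\eta>0$ finitely many
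of them approximate all the others uniformly within $\eta$. The law of large numbers
for these finitely many functions bounds the supremum by $2\eta+o_P(1)$. Thus
$G(\bar g)-G(\nu)=o_P(1)$, and (A6) gives $d(\bar g,\nu)=o_P(1)$. By \eqref{eq:split},
the theorem follows. \qed

\subsection{Proof of Lemmas}

\subsubsection{Proof of Lemma 1}

Let $r=d(\hat\omega,z)$ and $r_i=d(z_i,z)$. Squaring
$|r-r_i|\le d(z_i,\hat\omega)\le r+r_i$ gives
$|d^2(z_i,\hat\omega)-r_i^2-r^2|\le2rr_i$. Since $\hat\omega$ is a minimizer and
$\sum_iw_i=1$,
\[
 0\ge\sum_{i=1}^nw_i\{d^2(z_i,\hat\omega)-r_i^2\}\ge r^2-2r\sum_{i=1}^n|w_i|r_i.
\]
The claim follows on dividing by $r$, and is trivial if $r=0$. \qed

\subsubsection{Proof of Lemma 2}

\noindent\textit{Continuity.} Fix $t\in\X$ and $\eta>0$, and choose $n$ with
$\delta_n<\eta/2$. For every $s$, the event $d(Z(s),m(s))<\eta$ has probability greater
than $1/2$, by (A4) and Markov's inequality. The event $d(Z(s),m(t))<\eta$ therefore
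has probability greater than $1/2$ at $s=t$, and by (A2) for all $s$ near $t$. For such
$s$ the two events intersect, so $d(m(s),m(t))<2\eta$.

The density $f$ is continuous on $\X$ as well. Indeed, by Taylor's formula the
densities $f_{\mid z}$ lie within a fixed constant of affine functions. These are
bounded in $L^1(\X)$ and hence uniformly bounded. Dominated convergence then applies to
the mixture $f$ of the $f_{\mid z}$.

\medskip
\noindent\textit{A fixed point.} Let $x$ be any point with $f(x)>0$, and extend $f$ by
zero outside $\X$. Let $I$ be $\real$, $[0,\infty)$ or $(-\infty,0]$ according as $x$ is
an interior point, the left endpoint or the right endpoint of $\X$. With
$U_i=(X_i-x)/h$, every integrable $\varphi$ satisfies
\begin{align}
 \frac1{nh}\sum_{i=1}^n\varphi(U_i)\longrightarrow f(x)\int_I\varphi(u)\,du
 \quad\text{in }L^1. \label{eq:lln}
\end{align}
For bounded $\varphi$, the mean $\int\varphi(u)f(x+hu)\,du$ tends to the limit by
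dominated convergence, and the variance is at most $\|f\|_\infty\int\varphi^2/(nh)$.
The general case follows by truncation, because both sides have $L^1$ norm at most
$\|f\|_\infty\int|\varphi|$.

By (A1) and \eqref{eq:lln}, $S_k\to f(x)\int_Iu^kK(u)\,du$ in probability for
$k=0,1,2$. The measure $K(u)\,du$ on $I$ has mass at least $1/2$ and no atoms, so the
limit of $S_0S_2-S_1^2$ is positive by the strict Cauchy--Schwarz inequality. Since
$|S_2-S_1U_i|\le(S_2+|S_1|)(1+|U_i|)$, formula \eqref{eq:w} shows that, with
probability tending to one, $V(x)$ is at most a constant multiple of
\[
 W=\frac1{nh}\sum_{i=1}^nK(U_i)(1+|U_i|)\{e_i+d(m(X_i),m(x))\}.
\]
Let $\rho\le D$ be the modulus of continuity of $m$. By \eqref{eq:res} and dominated
convergence,
\begin{align}
 \E W\le\|f\|_\infty\int K(u)(1+|u|)\{C^p\delta_n+\rho(h|u|)\}\,du\longrightarrow0.
 \label{eq:W}
\end{align}
Hence $V(x)=o_P(1)$.

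\medskip
\noindent\textit{A design point.} Condition on $X_1=x$, where $f(x)>0$. The other $n-1$
observations keep their distribution, so their contributions to $S_0,S_1,S_2$ and $W$
have the limits just found. The first observation has $U_1=0$. It adds $K(0)/(nh)$ to
$S_0$, nothing to $S_1$ and $S_2$, and at most $C^pDK(0)/(nh)$ to $W$. These terms tend
to zero, so $P(V(X_1)>\eta\mid X_1=x)\to0$ for each $\eta>0$. Integrating against
$f(x)\,dx$ and using dominated convergence gives $V(X_1)=o_P(1)$. \qed

\subsection{Proof of Corollary 1}

Take $\nu=\mu_\oplus$ in Section A.2. Choose constants $\eta_n\to0$ such that
$d(\hat\mu_\oplus,\mu_\oplus)\le\eta_n$ with probability tending to one. On this event,
the Lipschitz property of $\Phi_j$ gives
\[
 d\big(\Phi_j(\bX_i;\hat\mu_\oplus,Y_i,\hat\mu_\oplus),m(X_i)\big)\le e_i+2C^p\eta_n.
\]
The smoothing and centering arguments used only that the $e_i$ bound the residual
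errors, are uniformly bounded, form i.i.d.\ pairs with the $X_i$, and have conditional
means tending uniformly to zero. They therefore apply with $e_i+2C^p\eta_n$ in place of
$e_i$. Thus the smoother at $x$ tends to $T_j(x)(\mu_\oplus)$ and its center tends to
$\mu_\oplus$, both in probability. The asserted convergence follows from (A5).

It remains to show that $\hat\mu_\oplus$ is consistent when $\M$ is a Hadamard space.
There the \F means of two probability measures are no farther apart than their
$1$-Wasserstein distance $W_1$ \citep[Theorem 6.3]{sturm2003}. Let $Q$ be the law of
$m_\oplus(\bX)$ and $Q_n$ the empirical measure of the $m_\oplus(\bX_i)$. Coupling each
response with its error-free value gives
\[
 d(\hat\mu_\oplus,\mu_\oplus)\le
 \frac1n\sum_{i=1}^nd(Y_i,m_\oplus(\bX_i))+W_1(Q_n,Q)+\delta_n.
\]
The first term has mean at most $\delta_n$. On a bounded separable metric space,
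$W_1(Q_n,Q)\to0$ almost surely
\citep[Theorems 11.3.3, 11.4.1 and 11.8.2]{dudley2002}. \qed

\end{document}
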